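# Assign and Add More: How Many Heads Does Compositional Arithmetic Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer transformer can add two variables assigned in its context, using a single attention head to fetch both values. We ask how this circuit scales to $k$ operands. We keep its first layer, which forms the query by summing operand embeddings, and allow arbitrary width, query-key matrices and readout. If the Lipschitz constant of the readout must stay bounded as the number $L$ of assignments grows, the numbers of second-layer heads needed for $k=1,2,3,4,5,\dots$ operands are exactly $1,1,3,4,5,\dots$. The obstruction comes from sums with repeated variables, such as $a+a+b$. For every number of heads we determine the exponent with which the readout must grow: with $k-1$ heads, for example, its optimal Lipschitz constant is $L^{1-2/k+o(1)}$. No fixed number of heads with the usual identity-matching pattern can add three variables with a bounded readout, and no fixed number of heads with $O(\log L)$ scores can add four. The optimal number of heads is attained by a different mechanism, which sorts the operands by name.

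## 1 Introduction

A circuit found on a small task is most informative when we know how far it extends. Exoo, Bietti and Sous [1] reverse engineer a two-layer, single-head transformer that answers prompts such as `a=3, b=47, f=6, b+f=?` modulo $N$. Its first layer, which has no MLP, copies each variable name onto the assigned number and sums the operand names at the `=` token. Its second layer matches names through an identity-like query-key block. A single softmax then delivers both numbers to the MLP that the model already uses for adding constants.

The same head can fetch any number of distinct variables, but repeated variables cause a problem. Suppose a name match multiplies a token's attention weight by $\gamma$. On the query $a+a+b$, variable $a$ has weight $\gamma^2$, variable $b$ has weight $\gamma$, and the other $L-2$ assignments have weight one. So $b$ receives attention
$$\frac{\gamma}{\gamma^2+\gamma+L-2}=O(L^{-1/2}),$$
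whatever the value of $\gamma$. A soft head loses $b$ among the distractors, and a sharp head loses it to $a$. This calculation covers only one head with one pattern, so it leads to the following question:

> *Can different query-key matrices, or a few more heads, extend the assign-and-add circuit beyond two operands? How many heads do $k$ operands need?*

We answer this in the setting of the theory in [1], where the first layer is already in place. Our contributions are:

- We prove that a bounded readout requires exactly $k$ heads for every $k\neq2$. The task of [1] is the only one on which a head can be saved.
- For all $k$ and $H$, we determine the exponent of the smallest readout Lipschitz constant achievable with $H$ heads.
- We show that, with a bounded readout and any fixed number of heads, identity-matching heads stop at two operands and heads with logarithmic scores stop at three.
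- We give matching constructions, based on heads that select order statistics of the operand names.

**Related work.** Induction heads were identified in [2] and analyzed as associative memories in [3]. Sanford, Hsu and Telgarsky [4] show that one head can average any $k$ chosen tokens when the query is an arbitrary function of the chosen set. Our lower bounds come from the additivity of the query.

Several works bound the number of heads for other tasks. Amsel, Yehudai and Bruna [5] trade heads against query-key rank. Yu et al. [6] show that retrieving $D$ features with fewer than $D$ heads forces a large feed-forward network. As they do, we turn an unattended token into a Lipschitz lower bound, but their bound weakens with the embedding dimension. Hsu and Xu [7] trade heads against dimension and precision, and apply the Erdős–Szekeres theorem to attention weights, a precedent for our use of Ramsey's theorem. Exact head counts are known for parity [8] and symmetric Boolean functions [9] in attention-only models. Our counts are exact at every dimension and precision, allow a nonlinear readout, and come with the optimal cost of each smaller number of heads. The dilution of softmax by distractors is well known [10], and the quantile loss in our constructions is classical [11].

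## 2 Background

**The assign-and-add circuit.** Let $e^{\rm num}_n$, $e^{\rm var}_w$ and $p_w$ be number, name and position embeddings, and let $\Phi$ be the first-layer output-value matrix. Following [1, Appendix C], after the first layer the token holding the value $n_w$ of variable $w$ has residual stream
$$x_w=p_w+e^{\rm num}_{n_w}+\Phi e^{\rm var}_w .$$
For operands $u_1,\dots,u_k$, the `=` token has residual stream
$$x_{=}=p_{=}+\sum_{i=1}^k\lambda_i\,\Phi e^{\rm var}_{u_i},$$
where $\lambda_i>0$ is the first-layer weight on the $i$-th operand slot. A second-layer head gives assignment $w$ the score $x_w^\top Wx_=$. The gradient step analyzed in [1] has dominant term $\sum_w\Phi e^{\rm var}_w(\Phi e^{\rm var}_w+p_=)^\top$, which tests names for equality.

**Ramsey's theorem** [12]. For all $d,q,n$ there is an $R$ such that, in every $q$-coloring of the $d$-element subsets of an $R$-element set, some $n$ elements have all their $d$-element subsets of one color. This is the only external result we use.

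## 3 Setup

**Task.** Fix $N\ge2$ and $k\ge2$. A context assigns a value $n_w\in\mathbb Z_N$ to each name $w\in[L]$. A query is a tuple $u\in[L]^k$, with repetitions allowed. The answer is $\sum_i n_{u_i}\bmod N$. We write $u_{(1)}\le\dots\le u_{(k)}$ for the sorted names and call $j$ the *rank* of $u_{(j)}$. We fix the layout of the context. This only strengthens the lower bounds, and our constructions do not use positions.

**Model.** There are $H$ second-layer heads. As with the matching term above, their scores do not depend on which numbers are assigned. Head $h$ therefore has scores and attention weights
$$s_h(u,w)=\sum_{i=1}^k\lambda_if_h(u_i,w),\qquad \sigma_h(u,w)=\frac{e^{s_h(u,w)}}{\sum_{w'}e^{s_h(u,w')}}. \tag{1}$$
Here $f_h$ is an arbitrary real $L\times L$ matrix, into which we absorb the contribution of $p_=$. Every such matrix can be realized with orthonormal embeddings.

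The head outputs $z_h=\sum_w\sigma_h(u,w)\,\phi_h(w,n_w)$, where the value vectors $\phi_h(w,n)$ are arbitrary vectors of norm at most one, in any dimension. A readout $M(u,z)\in\mathbb R^N$ computes logits from $u$ and $z=(z_1,\dots,z_H)$. It has *gain* $\Lambda$ if
$$\|M(u,z)-M(u,z')\|_\infty\le\Lambda\max_h\|z_h-z_h'\|\qquad\text{for all }u,z,z'.$$
Its dependence on $u$ is unrestricted. For fixed $H$, a ReLU MLP has gain at most a constant times the product of its operator norms.

The model *solves* the task if, on every input, the correct logit exceeds all others by at least one. Let $\Lambda^*(k,H,L)$ be the infimum of the gain over all solutions, including all choices of $\lambda$. Appendix C treats additional tokens, scores that depend on the assigned numbers, and first-layer weights that depend on names.

**Lemma 3.1 (Gain and attention).**

(a) If a solution has gain $\Lambda$ and $b$ occurs exactly once in $u$, then $\max_h\sigma_h(u,b)\ge1/(2\Lambda)$.

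(b) If $\max_h\sigma_h(u,u_i)\ge\varepsilon$ for all $u$ and $i$, then some value vectors and readout solve the task with gain $1/\varepsilon$.

*Proof.* (a) Changing $n_b$ changes the answer, so some logit moves by at least one. Each $z_h$ moves by at most $2\sigma_h(u,b)$.

(b) Take the $\phi_h(w,n)$ orthonormal. Fix $u$, and let $Z_y$ be the set of outputs $z$ on contexts with answer $y$. Contexts with different answers differ at some operand, so the sets $Z_y$ are at mutual distance at least $\varepsilon$ in the norm $\max_h\|z_h\|$. Set $M_y(u,z)=\max\{0,1-\operatorname{dist}(z,Z_y)/\varepsilon\}$. ∎

## 4 Head-Count Results

**The optimal trade-off.** Give each interval of ranks $I=\{j_0,\dots,j_1\}\subseteq[k]$ the cost
$$\kappa(I)=\begin{cases}1,&|I|=1,\\[2pt] \dfrac{P(k-P+1)}{P+1}\ \text{ with }P=\min(j_0,k-j_0),&|I|=2,\\[8pt] \max(j_1-1,\;k-j_0),&|I|\ge3.\end{cases}$$
Let $\kappa(k,H)$ be the minimum, over partitions of $[k]$ into at most $H$ intervals, of the largest cost in the partition.

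**Theorem 4.1 (Heads versus gain).** For fixed $k$ and $H$, as $L\to\infty$,
$$\Lambda^*(k,H,L)=L^{\,1-1/\kappa(k,H)+o(1)}.$$
Moreover, $\Lambda^*(k,H,L)\le(k+1)L^{1-1/\kappa(k,H)}$ for every $L$.

The first values of the exponent are:

| | $H=1$ | $H=2$ | $H=3$ | $H=4$ | $H=5$ | $H=6$ |
|---|---|---|---|---|---|---|
| $k=2$ | 0 | 0 | 0 | 0 | 0 | 0 |
| $k=3$ | 1/2 | 1/3 | 0 | 0 | 0 | 0 |
| $k=4$ | 2/3 | 1/2 | 1/2 | 0 | 0 | 0 |
| $k=5$ | 3/4 | 3/4 | 3/5 | 3/5 | 0 | 0 |
| $k=6$ | 4/5 | 4/5 | 2/3 | 2/3 | 2/3 | 0 |

**Corollary 4.2 (Two operands are exceptional).** The task can be solved with gain bounded in $L$ if and only if $H\ge k$ or $k=2$. With $k-1$ heads, the optimal gain is $L^{1-2/k+o(1)}$.

*Proof.* If $H\ge k$, use singletons. Otherwise some interval is not a singleton, and every such interval costs at least $k/2$. For a pair, this inequality is equivalent to $(k-2P)(P-1)\ge0$. For a longer interval, the two terms in the maximum sum to at least $k+1$. The pair $\{1,2\}$ costs exactly $k/2$, so $\kappa(k,k-1)=k/2$. ∎

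**Restricted heads.** Call a head *identity-matching* if $f_h(x,w)=\beta_h\mathbf 1\{x=w\}+\theta_h(w)$, where the bias $\theta_h$ is arbitrary. This includes the matching term of [1].

**Theorem 4.3 (When more heads do not help).** Let $k\ge3$.

(a) If all $H$ heads are identity-matching and $L\ge2^{H+2}$, every solution has
$$\Lambda\ge\tfrac12\,(L/4H)^{1-1/(k-1)}.$$
One such head already attains this exponent.

(b) Fix $H\ge3$ and $\Gamma\ge2k^2$. Among models with $|s_h(u,w)|\le\Gamma\log L$ for all $h,u,w$, the optimal gain is $L^{1-1/(k-2)+o(1)}$. For $k=3$ it is bounded.

## 5 Optimal Mechanisms

This section proves all the upper bounds. We take $\lambda_i=1$ throughout. By Lemma 3.1(b), it suffices for Theorem 4.1 to construct, for each interval $I$, one head satisfying
$$\sigma(u,u_{(j)})\ge\frac{L^{1/\kappa(I)-1}}{k+1}\qquad\text{for all }u\text{ and all }j\in I. \tag{2}$$

### 5.1 One rank: sorting with a quantile head

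Let $q_\tau(x,w)=(k-\tau)(w-x)_++\tau(x-w)_+$ and $F_\tau(w)=\sum_iq_\tau(u_i,w)$. Then
$$F_\tau(w+1)-F_\tau(w)=k\big(\#\{i:u_i\le w\}-\tau\big). \tag{3}$$
For $I=\{j\}$, take $f=-\beta q_{j-1/2}$. By (3), the score drops by at least $\beta$ with each step away from $u_{(j)}$. Summing two geometric series gives $\sigma(u,u_{(j)})\ge\tanh(\beta/2)$, which proves (2) for $\beta\ge1$.

These heads preserve the compositional structure found in [1]. With one head per rank and unit value vectors $e^{\rm num}_n$, the sum $\sum_hz_h$ tends to $\sum_ie^{\rm num}_{n_{u_i}}$ as $\beta\to\infty$, uniformly in $L$. An MLP that adds $k$ constants from the sum of their embeddings can therefore be reused unchanged.

### 5.2 Two ranks: a plateau with unequal peaks

Let $I=\{j,j+1\}$. Reversing the order of the names if necessary, assume $P:=j\le Q:=k-j$. Put $\eta=1/\kappa(I)$. Then $\eta\le1/P$ and $Q\eta=1+1/P-\eta\ge1$. Take
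$$f(x,w)=-\log L\cdot\Big(2q_j(x,w)+\tfrac1P\mathbf 1\{w>x\}+\eta\,\mathbf 1\{w<x\}\Big).$$
By (3), $F_j$ is constant on $[u_{(j)},u_{(j+1)}]$ and is larger by at least $k$ elsewhere. The indicator terms, summed over the operands, lie in $[0,k]$.

If $u_{(j)}=u_{(j+1)}$, every other name has relative weight at most $L^{-k}$, and (2) follows. Otherwise, multiply all weights $e^{s(u,w)}$ by $L^{2\min F_j+1+Q\eta}$. If $u_{(j)}$ has multiplicity $m\le P$ and $u_{(j+1)}$ has multiplicity $m'\le Q$, their weights become
$$L^{m/P}\in[L^{1/P},L]\qquad\text{and}\qquad L^{m'\eta}\in[L^\eta,L^{Q\eta}].$$
Every other name has weight at most one. Hence
$$\sigma(u,u_{(j)})\ge\frac{L^{1/P}}{3L^{Q\eta}}=\frac{L^{\eta-1}}3,\qquad \sigma(u,u_{(j+1)})\ge\frac{L^\eta}{L^\eta+2L}\ge\frac{L^{\eta-1}}3 .$$

### 5.3 Three or more ranks: identity matching

For $|I|\ge3$, take $f(x,w)=\kappa(I)^{-1}\log L\cdot\mathbf 1\{x=w\}$. Let $j\in I$. Every name other than $u_{(j)}$ has multiplicity at most $\max(j-1,k-j)\le\kappa(I)$. So each other operand has weight at most $L$, and all names other than $u_{(j)}$ together have weight at most $kL$. Since $u_{(j)}$ has weight at least $L^{1/\kappa(I)}$, we obtain (2). The case $I=[k]$ gives the upper bound in Theorem 4.3(a).

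### 5.4 Logarithmic scores

The head $f(x,w)=-2\log L\cdot(k\mathbf 1\{w>x\}+\mathbf 1\{w<x\})$ gives $u_{(1)}$ a score of at least $-2(k-1)\log L$, and every other name a score of at most $-2k\log L$. It therefore puts attention at least $1/2$ on $u_{(1)}$. Its mirror image does the same for $u_{(k)}$. The argument of Section 5.3, with $k-2$ in place of $\kappa(I)$, covers ranks $2,\dots,k-1$. All scores are at most $2k^2\log L$ in absolute value, which proves the upper bound in Theorem 4.3(b).

## 6 Theoretical Insights on the Lower Bound

We describe the idea here and give the proof in Appendix A. Take equal weights, and consider queries $(j-1)a+b+(k-j)c$ with $a<b<c$. Some head must attend to $b$. By Ramsey's theorem, on a subset of the names this head depends only on the rank $j$. The ranks handled by one head form an interval, because scores are linear in the query.

**Lemma 6.1 (Informal).** A head can handle two adjacent ranks with bounded gain only if $k=2$.

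Suppose it handles ranks $P$ and $P+1$, and let $Q=k-P$. For $a<b<b'<c$, the query $(P-1)a+b+b'+(Q-1)c$ can be written in two ways:
$$\tfrac1Q\big[(P-1)a+b+Qb'\big]+\tfrac{Q-1}Q\big[(P-1)a+b+Qc\big]$$
and
$$\tfrac1P\big[Pb+b'+(Q-1)c\big]+\tfrac{P-1}P\big[Pa+b'+(Q-1)c\big].$$
In both queries of the first line, $b$ scores at least about as high as $b'$. In both queries of the second line, the reverse holds. In the last query of each line the losing name is a distractor, so it typically loses by about $\log L$. The two lines are compatible only if those last queries have coefficient zero, that is, if $P=Q=1$.

## 7 Conclusion

With the first layer of the assign-and-add circuit in place, fetching two operands with one head is an isolated saving. Every longer sum needs one head per operand, and each smaller head count has a polynomial cost whose exponent we have determined. The first-layer MLP omitted in [1] would remove the obstruction. If it maps each multiplicity $m_w\ge1$ to the score $\log(m_wL^2)$, and multiplicity zero to zero, then one head attends to $w$ with weight $m_w/k+O(1/L)$.

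Our results concern expressivity with this first layer, and do not cover training or all two-layer transformers. Except in Theorem 4.3(a), the lower bounds take effect at Ramsey-type values of $L$. The heads of Sections 5.1 and 5.2 have scores as large as order $L$ and $L\log L$, and the optimal gain for $H<k$ is attained with value vectors that depend jointly on name and number. If the first layer writes different operand slots to separate subspaces, $\lceil k/2\rceil$ heads suffice, by pairing the slots. We do not know whether that count is optimal.

## References

[1] B. Exoo, A. Bietti, J. Sous. Assign and add: A mechanistic study of compositional arithmetic. arXiv:2605.31497, 2026.

[2] C. Olsson et al. In-context learning and induction heads. *Transformer Circuits Thread*, 2022.

[3] A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, L. Bottou. Birth of a transformer: A memory viewpoint. *NeurIPS*, 2023.

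[4] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

[5] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.

[6] P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.

[7] D. Hsu, M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

[8] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

[9] K. Viswanathan, P. Dimitrov, S. Rocca, S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

[10] P. Veličković, C. Perivolaropoulos, F. Barbero, R. Pascanu. Softmax is not enough (for sharp size generalisation). *ICML*, 2025.

[11] R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46, 1978.

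[12] F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.

## Appendix A: Proof of the General Lower Bounds

**Probes.** Relabel the slots and rescale the $f_h$ so that $\lambda_k=\min_i\lambda_i=1$. Put $K=\sum_i\lambda_i$, and write $\bar t=K-1-t$ for $t\in[0,K-1]$. For a formal combination of names $\mu=\sum_x\mu_x\,x$, write $s(\mu,w)=\sum_x\mu_xf(x,w)$.

For names $a<b<c$ and $j\in[k]$, the *$j$-th probe* puts $a$ in slots $1,\dots,j-1$, puts $c$ in slots $j,\dots,k-1$, and puts $b$ in slot $k$. Its scores are those of the combination $t_ja+b+\bar t_jc$, where $t_j=\sum_{i<j}\lambda_i$. We have
$$t_j\ge j-1,\qquad\bar t_j\ge k-j,\qquad t_{j+1}\ge t_j+1. \tag{4}$$
Call the triple *$\varepsilon$-missed* if, on one of its probes, every head gives $b$ attention less than $\varepsilon$.

**Theorem A.1 (A constant fraction of triples is missed).** Fix $k$, $H$ and $\delta>0$, and let $\kappa=\kappa(k,H)$. There are $\rho>0$ and $L_0$ such that, for $L\ge L_0$ and all $\lambda$ and $f_h$, more than a $\rho$ fraction of the triples are $\varepsilon$-missed, where $\varepsilon=L^{-1+1/\kappa+\delta}$.

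If $k\ge4$ and all scores are at most $\Gamma\log L$ in absolute value, the same holds with $\kappa=k-2$, and with $\rho,L_0$ also depending on $\Gamma$.

By Lemma 3.1(a), this gives $\Lambda\ge\frac12L^{1-1/\kappa-\delta}$, and hence the lower bounds in Theorems 4.1 and 4.3(b).

**Single-head inequalities.** Fix a head $f$, a set $S$ of names, and numbers $D,G\ge0$. Say that the head *serves* $t\in[0,K-1]$ if, for all $a<b<c$ in $S$, the combination $\mu=ta+b+\bar tc$ satisfies
$$s(\mu,b)-s(\mu,w)\ge\begin{cases}-D,&w\in\{a,c\},\\ G,&w\in S\setminus\{a,b,c\}.\end{cases} \tag{5}$$
These conditions are affine in $t$, so the served values form an interval. Reversing the order of $S$ exchanges $t$ and $\bar t$.

For $a<b<b'<c$ in $S$, let $A,B,B',C$ be the values of $f(x,b)-f(x,b')$ at $x=a,b,b',c$, respectively. If $t$ is served, apply (5) to the triples $abc$, $abb'$, $ab'c$ and $bb'c$, each time comparing $b$ with $b'$. This gives
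$$\begin{aligned}
tA+B+\bar tC&\ge G, &&\text{(i)}\\
tA+B+\bar tB'&\ge-D, &&\text{(ii)}\\
tA+B'+\bar tC&\le-G, &&\text{(iii)}\\
tB+B'+\bar tC&\le D. &&\text{(iv)}
\end{aligned}$$

**Lemma A.2 (Two ranks).** Let $P,Q\ge1$ be real numbers with $P+Q=K$, let $m\ge1$ be an integer, and suppose $|S|\ge m+4$. If the head serves $P-1$ and $P$, then
$$D\ge G\max\{\psi_m(P,Q),\psi_m(Q,P)\},\qquad\text{where }\ \psi_m(P,Q)=\frac{PQ-1}{P+1+(P+Q)/m}.$$
The function $\psi_m$ is increasing in both arguments.

*Proof.* Let $T_1,T_2$ be the left sides of (i), (ii) at $t=P-1$, and let $T_3,T_4$ be the left sides of (iii), (iv) at $t=P$. Expanding gives
$$\frac{(Q-1)T_1+T_2}{Q}=(P-1)A+B+B'+(Q-1)C=\frac{(P-1)T_3+T_4}{P}.$$
Therefore
$$0\le P(Q-1)T_1=Q(P-1)T_3+QT_4-PT_2\le KD. \tag{6}$$
A second expansion gives
$$P(Q-1)(PA+QC)=T_4-PT_2+(PQ-1)T_3\le(P+1)D-(PQ-1)G. \tag{7}$$

We now make the left side of (7) telescope. Choose $a_0<a_1<b_0<\dots<b_m<c$ in $S$, and put
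$$\mu=(P-1)a_0+a_1+Qc,\qquad y_i=P(Q-1)\big[s(\mu,a_1)-s(\mu,b_i)\big].$$
By (6) for the quadruple $(a_0,a_1,b_i,c)$, we have $0\le y_i\le KD$. Average (7) over the quadruples $(a_0,b_i,b_{i+1},c)$ and $(a_1,b_i,b_{i+1},c)$, with weights $(P-1)/P$ and $1/P$. The left side becomes $P(Q-1)[s(\mu,b_i)-s(\mu,b_{i+1})]=y_{i+1}-y_i$. Summing over $i$,
$$-KD\le y_m-y_0\le m\big[(P+1)D-(PQ-1)G\big].$$
This is $D\ge\psi_m(P,Q)G$. Reversing the order of $S$ gives the other bound.

Finally, the partial derivatives of $\psi_m$ have the positive numerators $Q+1+(Q^2+1)/m$ and $P(P+1)+(P^2+1)/m$. ∎

For the next two lemmas, put $g(x,w)=f(x,x)-f(x,w)$.

**Lemma A.3 (Three ranks force bounded scores).** If the head serves $t$ and $t+2$, then $|g(x,w)|\le4D$ for all $x,w\in S\setminus\{\min S,\max S\}$.

*Proof.* Take $a<b<b'<c$ in $S$. Let $U_-$ and $U_+$ be the left sides of (i) at $t$ and $t+2$, and put $Y=B-B'$. By (i) and (iii), $0\le U_\pm\le Y$.

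Inequality (ii) at $t$ says $\bar t\,(C-B')\le D+U_-$. Inequality (iv) at $t+2$ says $(t+2)(B-A)\le D+Y-U_+$. Both right sides are nonnegative, and $\bar t\ge2$. Hence
$$B-A\le\frac{D+Y-U_+}2,\qquad A-C=\frac{U_+-U_-}2,\qquad C-B'\le\frac{D+U_-}2.$$
Adding gives $Y\le D+Y/2$, so $Y\le2D$.

Each of the three differences is now at most $3D/2$, and their sum $Y$ lies in $[0,2D]$. So $A,B,B',C$ are within $3D$ of one another. Their convex combination $U_-/K$ lies in $[0,D]$, so $|B|,|B'|\le4D$. Since $B=g(b,b')$ and $B'=-g(b',b)$, the claim follows. ∎

**Lemma A.4 (Bounded scores).** For every $\xi>0$ there is an $n_0(\xi)$ with the following property. Suppose $|S|\ge n_0(\xi)$ and $K|g(x,w)|\le J$ on $S\times S$, where $J>0$. Suppose the head serves some $t'\ge1$ and some $t$ with $Q:=\bar t\ge2$, where $t=t'$ is allowed. Then
$$D+\xi J\ge(Q-1)(G-\xi J).$$

*Proof.* Cover $[-J/K,J/K]$ by $\lceil2/\xi\rceil$ cells of length $\xi J/K$. Color each pair $x<w$ by the cells containing $g(x,w)$ and $g(w,x)$. Ramsey's theorem gives four names all of whose pairs have the same color. Let $r$ and $\ell$ be the midpoints of the two cells.

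On these names, replace $g(x,w)$ by $r$ for $w>x$ and by $\ell$ for $w<x$. This changes
$$s(\mu,b)-s(\mu,w)=\sum_x\mu_x\big(g(x,w)-g(x,b)\big)$$
by at most $E:=\xi J$. Apply (5) at $t$ with $w=c$, at $t$ with $a<w<b$, and at $t'$ with $w<a$. We obtain, respectively,
$$r-Q\ell\ge-D-E,\qquad \ell\ge G-E,\qquad \ell-t'(r-\ell)\ge G-E.$$
Put $d=\max(r-\ell,0)$. As $t'\ge1$, the last two inequalities give $\ell\ge G-E+d$. The first then gives
$$D+E\ge(Q-1)\ell-d\ge(Q-1)(G-E)+(Q-2)d\ge(Q-1)(G-E).\qquad∎$$

**Proof of Theorem A.1.** If $\varepsilon>1$, every triple is missed. So assume $\varepsilon\le1$, which implies $\kappa>1$. Note also that $\kappa\le k-1$.

*Step 1: constants.* Choose $m$ so large that $\psi_m(1,2k)\ge k-1$ and, for all integers $1\le P\le k/2$,
$$\psi_m(P,k-P)\ge\frac{P(k-P+1)}{P+1}-1-\frac\delta2 .$$
This is possible because $\psi_m(P,Q)\to\frac{P(Q+1)}{P+1}-1$ as $m\to\infty$.

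Put $J=16k\log L$ for the first statement, and $J=2\Gamma\log L$ for the second. Choose $\xi>0$, independent of $L$, with $k\xi J\le\frac\delta2\log L$. Let $n=\max\{m+4,\,n_0(\xi)+2\}$. Let $R$ be a Ramsey number for triples, $H^k$ colors and target size $n$. Finally, set $\rho=1/\big(3\binom R3\big)$ and $C_0=kHR^4$.

Suppose, for a contradiction, that at most a $\rho$ fraction of the triples are missed.

*Step 2: a homogeneous set of names.* Draw a uniformly random $R$-element set of names. It contains a missed triple with probability at most $1/3$.

For each probe and head, at most $L/C_0$ names receive attention above $C_0/L$. So at most $\binom L3kHL/C_0$ four-element sets consist of a triple together with such a name for one of its probes. Each of these sets lies in the sample with probability at most $(R/L)^4$. The sample therefore contains one of them with probability at most $1/6$.

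Fix a sample that avoids both events. Color each of its triples by a map that assigns to each $j\in[k]$ a head giving $b$ attention at least $\varepsilon$ on the $j$-th probe. Let $S$ be a monochromatic set of size $n$, with color $j\mapsto h(j)$. Score differences are logarithms of attention ratios, so head $h(j)$ serves $t_j$ on $S$, with
$$D=\log(1/\varepsilon),\qquad G=\log(\varepsilon L/C_0).$$
For large $L$, both numbers lie in $[0,\log L]$, and
$$(\kappa-1)G-D=\kappa\delta\log L-(\kappa-1)\log C_0>\tfrac\delta2\log L. \tag{8}$$

We record one consequence for later use. If Lemma A.4 applies to some head with $Q\ge\kappa$, then $D+\xi J\ge(\kappa-1)(G-\xi J)$, an inequality that is trivial when $G<\xi J$. This gives $(\kappa-1)G-D\le k\xi J$, which contradicts (8).

*Step 3: unrestricted scores.* For each head, the indices $j$ for which it serves $t_j$ form an interval. These intervals cover $[k]$. Shrink them to a partition into at most $H$ intervals. By the definition of $\kappa(k,H)$, some part $I=\{j_0,\dots,j_1\}$ has $\kappa(I)\ge\kappa>1$, and so $|I|\ge2$.

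The corresponding head serves all of $[t_{j_0},t_{j_1}]$. By (4), Lemma A.2 applies with $P=t_{j_0}+1\ge j_0$ and $Q=\bar t_{j_0}\ge k-j_0$. There are three cases.

- If $|I|=2$, the monotonicity of $\psi_m$ and the choice of $m$ give $D\ge(\kappa-1-\delta/2)G$. Since $G\le\log L$, this contradicts (8).
- If $|I|\ge3$ and $K\ge4k$, then $\max(P,Q)\ge2k$. Hence $D\ge\psi_m(1,2k)G\ge(\kappa-1)G$, which contradicts (8).
- If $|I|\ge3$ and $K<4k$, Lemma A.3 gives $K|g|\le4KD\le J$ after we delete the two extreme names of $S$. By (4), $\bar t_{j_0}\ge k-j_0\ge2$ and $t_{j_1}\ge j_1-1\ge2$. So Lemma A.4 applies with $Q=\bar t_{j_0}$ and, after reversing the order, with $Q=t_{j_1}$. One of these is at least $\kappa(I)\ge\kappa$, a contradiction.

*Step 4: logarithmic scores.* The query $(x,\dots,x)$ shows that $K|f_h(x,w)|\le\Gamma\log L$. Hence $K|g|\le J$ for every head. Head $h(2)$ serves $t_2\ge1$, and $\bar t_2\ge k-2=\kappa\ge2$. Lemma A.4 applies with $t=t'=t_2$, a contradiction. ∎

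## Appendix B: Identity-Matching Heads

We prove the lower bound in Theorem 4.3(a). Normalize $\lambda$ as in Appendix A, and put $\varepsilon=1/(2\Lambda)$, $\gamma_h=e^{\beta_h}$ and $\pi_h=\operatorname{softmax}(K\theta_h)$.

At least $L/2>2^H$ names $w$ satisfy $\sum_h\pi_h(w)\le2H/L$, and $2H/L\le1/4$. Two of these names, $a\ne b$, have the same set $\{h:\gamma_h\pi_h(w)\ge\varepsilon/2\}$. Consider the query with $b$ in slot $k$ and $a$ in every other slot. By Lemma 3.1(a), some head, whose index we drop, satisfies
$$\varepsilon\le\frac{\gamma\pi(b)}{\gamma\pi(b)+\gamma^{K-1}\pi(a)+1-\pi(a)-\pi(b)}.$$
The denominator is at least $1/2$, so $\gamma\pi(b)\ge\varepsilon/2$. It follows that $\gamma\pi(a)\ge\varepsilon/2$ and that $\gamma\ge x:=\varepsilon L/(4H)$.

If $x\le1$, then $\varepsilon\le4H/L\le(4H/L)^{1-1/(k-1)}$, as required. Otherwise $\gamma>1$, and since $K\ge k\ge3$,
$$\varepsilon\le\frac{\gamma\pi(b)}{\gamma^{k-1}\pi(a)}\le\frac{2H\gamma/L}{\gamma^{k-2}\,\varepsilon/2}=\frac{\gamma^{3-k}}x\le x^{2-k}.$$
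This rearranges to $\varepsilon^{k-1}\le(4H/L)^{k-2}$. ∎

## Appendix C: Extensions of the Model

**Additional tokens.** Suppose the heads may also attend to padding, operand or sink tokens whose scores and values do not depend on the assigned numbers. These tokens only reduce the attention paid to each assignment. Lemma 3.1(a) therefore still holds for the softmax (1) over assignments alone, and all lower bounds are unchanged.

**Scores that depend on the assigned numbers.** Allow scores $\sum_i\lambda_if_h(u_i,w,n_w)$. With $\kappa,\delta,\rho,L_0$ as in Theorem A.1, we claim that every solution has $\Lambda\ge\frac14L^{1-1/\kappa-\delta}$, provided that $L\ge L_0$ and $N\ge k/\rho$.

Fix a probe and all values except $n_b$. Then $z_h$ is within $2\sigma_h(u,b)$ of the output obtained by deleting assignment $b$, which does not depend on $n_b$. Suppose two values of $n_b$ both gave $\max_h\sigma_h(u,b)<1/(4\Lambda)$. Their outputs would be at distance less than $1/\Lambda$, which is impossible because their answers differ. So at most one value of $n_b$ has this property.

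Averaging over uniformly random contexts, we find a context in which at most a $k/N\le\rho$ fraction of the triples are $1/(4\Lambda)$-missed. Freezing this context gives scores of the form (1). Theorem A.1 then implies $1/(4\Lambda)<L^{-1+1/\kappa+\delta}$.

**First-layer weights that depend on names.** Suppose the `=` token gives slot $i$ attention $\alpha_i(u)\propto\lambda_ie^{\omega(u_i)}$, and the second-layer scores are
$$\sum_i\alpha_i(u)\big(f_h(u_i,w)+r_{h,i}(w)\big),$$
where $r_{h,i}$ accounts for the copied position embedding. If $|\omega|,|f_h|,|r_{h,i}|\le\Xi$, with $1\le\Xi=L^{o(1)}$, the lower bound of Theorem 4.1 still holds.

Indeed, at least $L/(2\Xi^2+1)=L^{1-o(1)}$ names have $\omega$ in a common interval of length $1/\Xi$. For queries on these names, replacing $\alpha_i(u)$ by $\lambda_i/\sum_j\lambda_j$ changes each score by at most $2\Xi(e^{1/\Xi}-1)\le4$, and produces scores of the form (1). The original attention on one of these names is therefore at most $e^8$ times the new attention, normalized over these names alone. Theorem A.1 and Lemma 3.1(a) give the claim.
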